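# Approximating Simultaneous Search

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent chooses a subset of $n$ objects, pays a separate cost for each, and receives the best of their prizes. The prizes are independent and nonnegative, with given finitely supported distributions. We study how well the expected prize net of costs can be maximized in polynomial time. The problem contains the college application problem with unequal costs, on which Olszewski and Vohra showed that steepest ascent can be arbitrarily bad.

If every prize takes at most $k$ positive values, we approximate the net payoff within a factor $4k+O(1)$. A factor linear in $k$ is necessary unless NP $\subseteq$ BPP. There is a fully polynomial approximation scheme for $k=1$, and no polynomial-time scheme for $k=2$ unless P = NP. For unrestricted $k$, we give a polynomial-time approximation scheme whenever the payoff of an optimal set is at least an inverse polynomial share of its expected prize. Without this condition, approximation within $n^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$.

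## 1 Introduction

Olszewski and Vohra (2014) study a family of selection problems that grew out of the college application problem of Chade and Smith (2006). In that problem a student pays for several applications at once, and attends the best college that accepts her. When the fees are equal, she does best by repeatedly adding the most profitable college to her list. Olszewski and Vohra show that with unequal fees this rule, called steepest ascent, can earn an arbitrarily small share of the optimum. They ask for good approximation algorithms.

We answer this question for simultaneous search with independent, finitely supported prizes and additive costs. This class contains every application in their paper. It also allows an object to have more outcomes than success and failure. It is thus the fixed-sample search problem of Stigler (1961) with heterogeneous alternatives, and the simultaneous counterpart of the problem solved by Weitzman (1979).

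The difficulty is that the payoff is a difference. The expected prize and the total cost may nearly cancel, and then a small relative error in either wipes out the payoff. The earlier guarantees known to us approximate only the expected prize, discount one of the two terms, or deteriorate as the profit margin shrinks (see Section 5.1).

We give two algorithms for the net payoff itself. The first has ratio $4k+O(1)$ when each prize takes at most $k$ positive values, whatever the costs and however thin the margin. For $k=1$, the case of Olszewski and Vohra's example, a simple dynamic program gives a fully polynomial approximation scheme.

The second algorithm allows any $k$. It earns a $1-\varepsilon$ share of the payoff of every set whose margin is at least $1/R$. For fixed $\varepsilon$ it runs in time polynomial in $R$ and the input size. Hence costs may absorb all but an inverse polynomial share of the expected prize without preventing near-optimal search.

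Under standard complexity assumptions, the linear dependence on $k$ and the polynomial dependence on $R$ are both necessary. Approximation schemes cease to exist already at $k=2$. With neither parameter bounded, the ratio $n$ obtained by choosing the best single object is essentially optimal. These lower bounds adapt a construction of Mehta, Nadav, Psomas and Rubinstein (2020).

## 2 Simultaneous search problem

Let $N=\{1,\dots,n\}$. Object $i$ has a cost $c_i\ge0$ and a prize $X_i\ge0$. The prizes are independent, and each is given by a finite list of values and probabilities. All data are rational numbers written in binary. Let $k$ be the largest number of positive values taken by one prize. For numbers $a_i$, write $a(S)=\sum_{i\in S}a_i$. Put

$$g(S)=\mathbb E\max_{i\in S}X_i,\qquad H(S)=g(S)-c(S),\qquad \mathrm{OPT}=\max_{S\subseteq N}H(S),$$

with $g(\varnothing)=0$. An algorithm has *ratio* $\beta$ if it always returns a set with $H(S)\ge\mathrm{OPT}/\beta$. A set $T$ has *margin at least* $1/R$ if $H(T)\ge g(T)/R$.

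The function $g$ is non-decreasing and submodular. So this is an instance of Olszewski and Vohra's simultaneous selection problem, with resource function $g$ and all utilities equal to one.

Let $h=\max_iH(\{i\})$. Since $H(S)\le\sum_{i\in S}H(\{i\})$, the empty set is optimal if $h\le0$. We assume that $h>0$, so that $h\le\mathrm{OPT}\le nh$.

### 2.1 College applications with several outcomes

Suppose $X_i=w_i$ with probability $\alpha_i$, and $X_i=0$ otherwise. This is the college application problem with arbitrary fees, and $k=1$. The job search and project sequencing problems of Olszewski and Vohra have the same form. If a college can also admit the student with a scholarship, then $k=2$. If one fee covers applications to several programs at a university, then $k$ is at most the number of programs. Decisions within one university may be correlated in any way.

### 2.2 Inventory planning with uncertain profits

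A firm orders a set $S$ of goods and then learns their independent profits $Y_i\ge0$. It sells one good per period, starting with the most profitable, and has discount factor $\delta\in(0,1)$. If $\nu(t)$ goods in $S$ have profit above $t$, the expected discounted profit is

$$\frac{\delta}{1-\delta}\int_0^\infty\left(1-\mathbb E\,\delta^{\nu(t)}\right)dt=\frac{\delta}{1-\delta}\int_0^\infty\Big(1-\prod_{i\in S}\big(1-(1-\delta)\Pr[Y_i>t]\big)\Big)dt.$$

This equals $g(S)$ when $X_i$ is $\delta Y_i/(1-\delta)$ with probability $1-\delta$, and zero otherwise. The inventory and time slot problems of Olszewski and Vohra are the case of deterministic $Y_i$, where again $k=1$.

### 2.3 The second-best prize

Both algorithms use a lower bound on OPT that involves no subtraction. For $t\ge0$ let $G_i(t)=\Pr[X_i>t]$, and put

$$\mu_S(t)=\sum_{i\in S}G_i(t),\qquad P_S(t)=1-\prod_{i\in S}(1-G_i(t)).$$

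Then $g(S)=\int_0^\infty P_S$, and the Bonferroni inequalities give

$$\mu_S-\sum_{i<j\in S}G_iG_j\le P_S\le\min\{1,\mu_S\}.\tag{1}$$

Fix an optimal set $S^*$, and define

$$\mu=\mu_{S^*},\qquad L=\max_{i\in S^*}G_i,\qquad r=\mu-L,\qquad\tau=\min\{t\ge0:r(t)\le1/2\}.$$

The three functions are non-increasing, the last because $r=\min_{i\in S^*}\mu_{S^*\setminus\{i\}}$. The number $\tau$ is zero or a prize value.

**Lemma 1** *We have $\tau+\int_\tau^\infty\mu r\le21\,\mathrm{OPT}$.*

**Proof.** The first step is the accounting of a second-price auction. By optimality, $c_i\le g(S^*)-g(S^*\setminus\{i\})$ for $i\in S^*$. These marginal values sum to the expected gap between the best and the second-best prize in $S^*$, where a missing second prize counts as zero. So OPT is at least the expected second-best prize. That expectation is $\int_0^\infty P_2$, where $P_2(t)$ is the probability that at least two prizes in $S^*$ exceed $t$.

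Fix $t$. Divide $S^*$ into two groups by placing each object, in turn, in the group with the smaller sum of $G_i(t)$. The final sums differ by at most $L(t)$. Hence the larger is at least $\mu(t)/2$ and the smaller is at least $r(t)/2$. By independence,

$$P_2(t)\ge(1-e^{-\mu(t)/2})(1-e^{-r(t)/2}).$$

For $t<\tau$ this is at least $(1-e^{-1/4})^2>1/21$. For $t\ge\tau$ we have $r(t)\le\mu(t)\le3/2$. Since $1-e^{-y/2}\ge y/3$ on $[0,3/2]$, we get $P_2(t)\ge\mu(t)r(t)/9$. Integration completes the proof. ∎

## 3 Approximation when prizes take few values

**Theorem 1** *(a) If $k=1$, a set with payoff at least $(1-\varepsilon)\mathrm{OPT}$ can be found in time polynomial in the input size and $1/\varepsilon$.*

*(b) There is a deterministic polynomial-time algorithm with ratio $4k+5040$ on all instances in which each prize takes at most $k$ positive values.*

The additive constant is not optimized. An example shows the obstacle to (b). Two tickets each pay $100$ with probability $0.1$, and each costs $9.999$. Either one earns $0.001$, but together they earn $0.002-1$, because they may both win. A linear program may choose each ticket half of the time, and independent rounding then loses money. However, discarding one ticket when both are drawn gives up only $0.001$. The proof shows that it suffices to treat about $k$ pairs per object in this way. The overlap of all other pairs is bounded through Lemma 1.

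**Proof of (a).** Use the notation of Section 2.1, with $w_1\le\dots\le w_n$. For $S\subseteq\{1,\dots,i-1\}$,

$$g(S\cup\{i\})=(1-\alpha_i)g(S)+\alpha_iw_i,\qquad H(S\cup\{i\})-H(S)=\alpha_i(w_i-g(S))-c_i.\tag{2}$$

So a smaller $g(S)$ gives both a larger gain from adding $i$ and a smaller new value of $g$.

Let $u=\varepsilon h/n$, and start with the empty set. At stage $i$, the candidates are the sets kept at the previous stage, with and without $i$ added. For each integer $z\in[0,n^2/\varepsilon]$, keep a candidate of smallest $g$ among those with $H\ge zu$, if there is one.

Add the members of $S^*$ in increasing order. Their gains are nonnegative, by submodularity and optimality. Round each gain down to a multiple of $u$, and let $z_iu$ be the rounded total after stage $i$. By (2) and induction, the set kept at stage $i$ for $z_i$ exists and has $g$ at most $g(S^*\cap\{1,\dots,i\})$. Finally, $z_nu\ge\mathrm{OPT}-\varepsilon h$. ∎

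**Proof of (b).** The algorithm tries every possible $\tau$ and every $V\in\{h,2h,4h,\dots\}$ up to $nh$, and returns the best set found. We analyze the trial with the correct $\tau$ and with $V\le\mathrm{OPT}<2V$.

*Step 1: Plans.* An *atom* is a pair $(i,w)$ with $w>\tau$ and $\Pr[X_i=w]>0$. Number the atoms $s=1,\dots,M$ in non-increasing order of value. Atom $s$ has owner $i(s)$, value $w_s$ and probability, or *mass*, $p_s$. Let $A_i$ be the set of atoms owned by $i$. Put $[s]=\{1,\dots,s\}$, $w_{M+1}=\tau$ and $\Delta_s=w_s-w_{s+1}$. For $t\in[w_{s+1},w_s)$ we have $G_i(t)=p(A_i\cap[s])$. For sets of atoms $A,A'$ define

$$Q(A,A')=\sum_s\Delta_s\,p(A\cap[s])\,p(A'\cap[s]),\qquad Q_{ij}=Q(A_i,A_j)=\int_\tau^\infty G_iG_j.$$

A *plan* consists of a set $A$ of atoms and a sequence of *leaders* $\ell_1,\dots,\ell_M\in N$. It may contain some atoms of an object and omit others. Let $\langle y\rangle$ denote $y$ rounded up to the grid consisting of zero and the numbers $(\min_sp_s)(1+1/M)^z$, $z=0,1,\dots$. A plan determines two counters, starting from $m_0=u_0=0$ and $\ell_0=\ell_1$:

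$$m_s=\big\langle m_{s-1}+p_s\mathbf 1\{s\in A\}\big\rangle,\qquad u_s=\big\langle\bar u_s+p_s\mathbf 1\{s\in A,\ i(s)\ne\ell_s\}\big\rangle.$$

Here $\bar u_s=u_{s-1}$ if $\ell_s=\ell_{s-1}$, and $\bar u_s=m_{s-1}$ otherwise. By induction, $u_s\le m_s$, both counters are non-decreasing, and

$$m_s\ge p(A\cap[s]),\qquad u_s\ge p\big((A\setminus A_{\ell_s})\cap[s]\big).\tag{3}$$

Moreover,

$$m_{s'}\le u_s\quad\text{whenever }s'<s\text{ and }\ell_{s'}\ne\ell_s.\tag{4}$$

Indeed, the leader changes at some step $s''\in(s',s]$, and then $u_s\ge u_{s''}\ge m_{s''-1}\ge m_{s'}$. The *charge* of the plan is $\chi=\sum_s\Delta_sm_su_s$. If $M=0$, the only plan is empty and has charge zero.

Consider the plan in which $A$ consists of all atoms of $S^*$, and $\ell_s$ maximizes $p(A_i\cap[s])$ over $i\in S^*$. Take $t\in[w_{s+1},w_s)$. Without rounding, $m_s$ would equal $\mu(t)$. The counter $u_s$ would equal $r(t)$ plus the mass that $\ell_s$ had accumulated before its current spell as leader. That mass is at most the mass of the preceding leader at that time, and hence at most $r(t)$. Rounding multiplies each counter by at most $(1+1/M)^M\le e$. Since $2e^2<15$, Lemma 1 gives, for this plan,

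$$\tau+\chi\le\tau+15\int_\tau^\infty\mu r\le315\,\mathrm{OPT}\le630V.\tag{5}$$

*Step 2: A linear program.* For $x\in[0,1]^N$ put $\mu_x=\sum_ix_iG_i$. Choose $x$ and a probability distribution over plans to maximize

$$B(x)=\int_0^\tau\min\{1,\mu_x\}+\int_\tau^\infty\mu_x-\sum_ic_ix_i$$

subject to

$$\Pr[s\in A]=x_{i(s)}\ \text{ for every atom }s,\qquad\tau+\mathbb E\chi\le630V.$$

Plans are paths in an acyclic graph with nodes $(s,\ell_s,m_s,u_s)$. The counters are at most $en$, so this graph has polynomial size. Distributions over plans can be replaced by unit flows, in which the constraints are linear. The function $B$ is a sum of polynomially many minima of at most two linear functions. So we have a linear program of polynomial size. By (1) and (5), its solution satisfies $B(x)\ge\mathrm{OPT}$.

For this solution define

$$\tilde G_i=\frac{G_i}{\max\{1,\mu_x\}},\qquad a_i=\max\Big\{0,\ \int_0^\tau\tilde G_i+\int_\tau^\infty G_i-c_i\Big\},\qquad W=\sum_ia_ix_i.$$

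Then $W\ge B(x)\ge\mathrm{OPT}\ge V$. Let $\tilde Q_{ij}=\min\{Q_{ij},a_i,a_j\}$.

*Step 3: Comparing two plans.* We claim that

$$\sum_{i<j}x_ix_j\tilde Q_{ij}\le kW+2\,\mathbb E\chi.\tag{6}$$

Draw two plans independently, and use primes for the second. Say that step $s$ *belongs* to the first plan if $m_s\ge m'_s$, and to the second otherwise. Each chosen atom marks at most one ordered pair of objects:

- An atom $\beta\in A'$ finds the earliest step $s\ge\beta$ belonging to the first plan, if any, and marks $(\ell_s,i(\beta))$.
- An atom $\alpha\in A$ finds the earliest step $s\ge\alpha$ belonging to the second plan, if any, and marks $(i(\alpha),\ell'_s)$.

Let $s$ belong to the first plan. We bound the sum of $p_\alpha p_\beta$ over $\alpha\in A\cap[s]$ and $\beta\in A'\cap[s]$ such that $(i(\alpha),i(\beta))$ is unmarked.

Case 1: $i(\alpha)\ne\ell_s$. By (3), these terms sum to at most $u_sm'_s\le u_sm_s$.

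Case 2: $i(\alpha)=\ell_s$. The step found by $\beta$ is no later than $s$. Its leader is not $\ell_s$, because the pair is unmarked. Let $s'$ be the last step before $s$ that belongs to the first plan and has $\ell_{s'}\ne\ell_s$. Every $\beta$ in this case satisfies $\beta\le s'$. By (3) and (4), these atoms have total mass at most $m'_{s'}\le m_{s'}\le u_s$. So these terms also sum to at most $m_su_s$.

Steps belonging to the second plan are symmetric. Multiplying by $\Delta_s$ and summing gives

$$\sum_{(i,j)\text{ unmarked}}Q(A\cap A_i,A'\cap A_j)\le2\chi+2\chi'.\tag{7}$$

Each marked pair contains the owner of an atom that marked it. Since each object has at most $k$ atoms,

$$\mathbb E\sum_{(i,j)\text{ marked}}\min\{a_i,a_j\}\le\mathbb E\Big[\sum_{\alpha\in A}a_{i(\alpha)}+\sum_{\beta\in A'}a_{i(\beta)}\Big]\le2kW.\tag{8}$$

For $i\ne j$ with $Q_{ij}>0$, consider the random variable

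$$(\tilde Q_{ij}/Q_{ij})\,Q(A\cap A_i,A'\cap A_j).$$

By independence of the two plans, its mean is $x_ix_j\tilde Q_{ij}$. It is at most $\min\{a_i,a_j\}$, and also at most $Q(A\cap A_i,A'\cap A_j)$. Use the first bound when the pair is marked and the second otherwise. Summing over ordered pairs and applying (7) and (8) proves (6).

*Step 4: Rounding.* Define

$$J(S)=a(S)-\sum_{i<j\in S}\Big(\int_0^\tau\tilde G_i\tilde G_j+\tilde Q_{ij}\Big).$$

Include each $i$ in $S$ independently with probability $\lambda x_i$, where $\lambda=1/(2k+2520)$. Since $\sum_ix_i\tilde G_i\le1$, inequality (6) gives

$$\mathbb EJ(S)\ge\lambda W-\lambda^2\left(\tau/2+kW+2\,\mathbb E\chi\right)\ge\lambda W-\lambda^2(k+1260)W=\frac{W}{4k+5040}.$$

The method of conditional expectations finds a set with at least this value of $J$.

Delete its members with $a_i=0$. Then, while two members satisfy $Q_{ij}>\min\{a_i,a_j\}$, delete the one with the smaller $a$. No deletion lowers $J$, because it removes a penalty at least as large as the $a_i$ that is lost. In the final set, all $a_i$ are positive and $\tilde Q_{ij}=Q_{ij}$ for all pairs. Apply the lower bound in (1) to $\tilde G_i\le G_i$ below $\tau$, and to $G_i$ above $\tau$. This gives $H(S)\ge J(S)\ge\mathrm{OPT}/(4k+5040)$. ∎

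**Remark** (a) Part (a) uses the usual rounding of profits for the knapsack problem. Agnetis, Leus, Perneel and Salvadori (2025) show that exact optimization is NP-hard already for $k=1$.

(b) Sampling at a rate of order $1/k$ and then deleting objects is a known method for sparse packing problems; see Bansal, Korula, Nagarajan and Srinivasan (2012). Here every two atoms interact, so there is no sparsity to start from. The plans and the marking argument supply it.

## 4 An approximation scheme when the margin is not too thin

We now allow any number of prize values.

**Theorem 2** *There is a deterministic algorithm which, given $\varepsilon\in(0,1/2]$ and $R\ge1$, returns a set $S$ with $H(S)\ge(1-\varepsilon)H(T)$ for every set $T$ of margin at least $1/R$. Its running time is $(nR/\varepsilon)^{O(1/\varepsilon^3)}$ times a polynomial in the input size.*

For fixed $\varepsilon$, Lemma 1 will reduce the problem to approximately matching $D=O(\log(nR))$ additive statistics of $S^*$. Tracking them with the usual precision $\varepsilon/n$ takes $n^{O(D)}$ states, whereas we can afford only $2^{O(D)}$. The next lemma achieves this by tracking only coarse parts of the statistics. If the members of $S^*$ are listed in random order, the remainders accumulate at a nearly constant rate. A linear program can impose this property on a random walk.

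**Lemma 2** *Let $1/\varepsilon$ be a positive integer. Given rational numbers $a_i$ and nonnegative rational vectors $v_i=(v_{i1},\dots,v_{iD})$, $i\in N$, one can construct a list of random subsets of $N$ with the following property. Write $v_d(S)=\sum_{i\in S}v_{id}$. For every set $T$ with $v_d(T)\le1$ for all $d$, some listed random set $S$ satisfies:*

*(i) $\mathbb E\,a(S)\ge a(T)$;*

*(ii) $\mathbb E\,(v_d(S)-v_d(T))^2=O(\varepsilon^2)$ for every $d$, with an absolute constant;*

*(iii) $v_d(S)=v_d(T)$ with probability one, for every $d$ such that all $v_{id}$ are 0 or 1.*

*The running time is $2^{O(D/\varepsilon^2)}$ times a polynomial in the input size. Each random set is generated by a random walk on an explicit acyclic graph, followed by independent coin tosses.*

**Proof.** Put $\theta=\varepsilon^2$. Write $v_{id}=u_{id}+s_{id}$, where $u_{id}$ is a multiple of $\theta$ and $0\le s_{id}<\theta$. Call $i$ *large* if $u_i\ne0$, and *small* otherwise. The set $T$ has $K\le D/\theta$ large members.

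We guess, by enumeration, the number $K$ and the vector $u(T)$. For each $d$, we also guess the sums of $s_{id}$ over the large and over the small members of $T$, rounded down to multiples of $\theta$. Call them $b_d$ and $b'_d$. Finally, we guess a coloring of $N$ with $K$ colors under which the large members of $T$ have distinct colors. This is the color coding of Alon, Yuster and Zwick (1995). Naor, Schulman and Srinivasan (1995) construct, in time $2^{O(K)}\mathrm{poly}(n)$, a family containing such a coloring for every $K$-element set. There are $2^{O(D/\theta)}\mathrm{poly}(n)$ guesses in all. Each gives one random set, or is dropped if a program below is infeasible. Consider the correct guess.

*Small objects.* Maximize $\sum a_ix_i$ over $x_i\in[0,1]$ subject to $b'_d\le\sum s_{id}x_i\le b'_d+\theta$ for all $d$, the sums being over small objects. The small members of $T$ give a feasible solution. Include each small $i$ independently with probability $x_i$. In coordinate $d$, the resulting sum has mean within $\theta$ of that for $T$, and variance at most $\theta(1+\theta)$.

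*Large objects.* Suppose $K\ge1$. Form a graph with nodes $(C,u)$, where $C$ is a set of colors and $u\in\{0,\theta,\dots,1\}^D$. A large object $i$ whose color is not in $C$ labels an arc that adds this color to $C$ and adds $u_i$ to $u$, provided the result is a node. A unit flow from $(\varnothing,0)$ to $(\{1,\dots,K\},u(T))$ defines a random walk, which leaves each node in proportion to the flow. The walk selects $K$ distinct objects whose vectors $u_i$ sum to $u(T)$.

Let $y_z$ be the flow through node $z$. Let $m_d(z)$ be the conditional mean of $s_{id}$ for the object selected at $z$. Layer $j$ consists of the nodes with $j$ unused colors. We wish to impose

$$\sum_{z\text{ in layer }j}y_z\,\big(m_d(z)-b_d/K\big)^2\le\frac{2\theta}{jK}\qquad\text{for all }d\text{ and }j=1,\dots,K.\tag{9}$$

The flow that lists the large members of $T$ in uniformly random order satisfies (9). For this flow, $m_d(z)$ in layer $j$ is the average of $s_{id}$ over a uniformly random $j$-element subset of these members. Its variance is at most $\sum_{i\in T}s_{id}^2/(jK)\le\theta/(jK)$, and its mean is within $\theta/K$ of $b_d/K$.

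To make the constraints linear, replace the square $\xi^2$ in (9) by $\psi(\xi)=\max_\lambda(2\lambda\xi-\lambda^2)$, where $\lambda$ ranges over the multiples of $\theta/K$ in $[-1,1]$. On that interval, $\xi^2-(\theta/K)^2\le\psi(\xi)\le\xi^2$. Both $y_z$ and $y_zm_d(z)$ are linear in the flow, so each term becomes a maximum of linear functions. The random-order flow remains feasible, and every feasible flow satisfies (9) with $3\theta$ in place of $2\theta$. Choose a feasible flow that maximizes the expected sum of the selected $a_i$.

Along the walk,

$$\sum s_{id}-b_d=\sum\big(s_{id}-m_d(z)\big)+\sum\big(m_d(z)-b_d/K\big).$$

By Minkowski's inequality, the last sum has $L^2$ norm at most $\sum_{j=1}^K\sqrt{3\theta/(jK)}\le4\varepsilon$. The first sum on the right is a sum of martingale differences. Its second moment is at most

$$\mathbb E\sum s_{id}^2\le\theta\,\mathbb E\sum m_d(z)\le\theta(1+4\varepsilon).$$

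Let $S$ consist of all selected objects. The estimates above give (ii). Both programs have feasible solutions coming from $T$, which gives (i). In a coordinate with entries 0 and 1, all remainders $s_{id}$ vanish, so $u(S)=u(T)$ gives (iii). ∎

**Proof of Theorem 2.** It suffices to obtain the factor $1-O(\varepsilon)$ when $1/\varepsilon\ge21$ is an integer. All constants in $O(\cdot)$ are absolute.

If $T$ has margin at least $1/R$ and $i\in T$, then $\mathbb EX_i\le g(T)\le nRh$. Remove all objects with $\mathbb EX_i>nRh$, keeping the original value of $h$. Let $S^*$ be optimal among the remaining objects, and put $V=H(S^*)$. Define $\mu,L,r,\tau$ from this set, so that Lemma 1 holds with $V$ in place of OPT. We need a set with payoff $(1-O(\varepsilon))V$. The best original singleton is one of our candidates, so we may assume that $V\ge h$.

*Step 1: Finitely many levels.* Put $t_d=\varepsilon h(1+\varepsilon)^d$ and $\omega_d=t_{d+1}-t_d=\varepsilon t_d$. Let $D$ be the first index with $t_D\ge n^4R^2h/\varepsilon$. Then $D=\Theta(\varepsilon^{-1}\log(nR/\varepsilon))$ and $t_D\ge21nh\ge\tau$. Guess the first index $q\ge0$ with $t_q\ge\tau$. By Lemma 1, $t_q=O(V)$. Call a level $d$ *low* if $0\le d<q$, and *high* if $q\le d<D$.

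Let $U_S=\mu_S-P_S$. This is the expected number of prizes above $t$ that go unused, so it is non-increasing in $t$. With $a_i=\int_{t_q}^\infty G_i-c_i$,

$$H(S)=a(S)+\int_0^{t_q}P_S-\int_{t_q}^\infty U_S.$$

Define

$$\hat H(S)=a(S)+\sum_{d\text{ low}}\omega_dP_S(t_d)-\sum_{d\text{ high}}\omega_dU_S(t_d).$$

Since $P_S$ is non-increasing and at most one, the low sum differs from $\int_0^{t_q}P_S$ by at most $t_0+\varepsilon t_q=O(\varepsilon V)$. For any non-increasing $F\ge0$,

$$\int_{t_q}^{t_D}F\le\sum_{d\text{ high}}\omega_dF(t_d)\le\varepsilon t_qF(t_q)+(1+\varepsilon)\int_{t_q}^\infty F.\tag{10}$$

By (1) and Markov's inequality, $\int_{t_D}^\infty U_S\le n^2(nRh)^2/t_D\le\varepsilon h$ for every $S$. Also by (1), on $[\tau,\infty)$ we have $U_{S^*}\le Lr+r^2/2\le\mu r\le3/4$. Applying (10) to $U_S$, $U_{S^*}$ and $\mu r$, and using Lemma 1, we obtain

$$H(S)\ge\hat H(S)-O(\varepsilon V)\ \text{ for all }S,\qquad\hat H(S^*)\ge V-O(\varepsilon V),\tag{11}$$

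$$\sum_{d\text{ high}}\omega_d\,\mu(t_d)r(t_d)=O(V).\tag{12}$$

We now define at most three coordinates for each level, each summing to at most one over $S^*$. Throughout, $S$ denotes the random set that Lemma 2 gives for $T=S^*$, these coordinates and the numbers $a_i$. A star denotes the value of a statistic at $S^*$.

*Step 2: Low levels.* Fix a low $d$. Put $z_i=\min\{-\ln(1-G_i(t_d)),1/\varepsilon\}$ and $\Lambda=z(S)$. Since $t_d<\tau$, we have $1/2<\Lambda^*\le n/\varepsilon$. Guess the power of two $b_d$ with $\Lambda^*\le b_d<2\Lambda^*$, and use the coordinate $z_i/b_d$.

We have $P_S(t_d)\ge1-e^{-\Lambda}$. We also have $P_{S^*}(t_d)\le1-e^{-\Lambda^*}+e^{-1/\varepsilon}$, since a truncated term forces $\Lambda^*\ge1/\varepsilon$. By concavity,

$$1-e^{-\Lambda}\ge(1-e^{-\Lambda^*})\min\{1,\Lambda/\Lambda^*\}\ge1-e^{-\Lambda^*}-|\Lambda-\Lambda^*|/\Lambda^*.$$

Property (ii) therefore gives

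$$\mathbb EP_S(t_d)\ge P_{S^*}(t_d)-O(\varepsilon).\tag{13}$$

*Step 3: High levels.* Put $\eta=h/t_D\le\varepsilon$. Fix a high $d$, and evaluate all functions at $t_d$. Guess the smallest power of two $\hat r_d\ge\max\{r,\eta\}$, and the smallest power of $1+\varepsilon$, denoted $\hat L_d$, that is at least $\max\{L,\eta\}$. Then $\hat r_d\le1/2$. Remove all objects with $G_i>\hat L_d$. This removes no member of $S^*$.

Call $i$ *dominant* at this level if $G_i>\hat r_d$. Since $r\le\hat r_d$, at most one member of $S^*$ is dominant. Put $z_i=0$ for dominant objects, and $z_i=-\ln(1-G_i)\le2G_i$ for the others. Let $\phi(z)=z-1+e^{-z}$, and define

$$\Lambda=\sum_{i\in S}z_i,\qquad Z=\sum_{i\in S}\phi(z_i).$$

The sum of $G_i$ over the non-dominant members of $S^*$ is at most $2\hat r_d$. Hence $\Lambda^*\le4\hat r_d$ and $Z^*\le(\Lambda^*)^2/2\le8\hat r_d^2$. We use three coordinates: the indicator of dominance, $z_i/(4\hat r_d)$, and $\phi(z_i)/(8\hat r_d^2)$.

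By (iii), $S$ has as many dominant members as $S^*$. Let $y$ be $G_i$ for the dominant member of $S$, or zero if there is none. If there is one, then $y^*=L>\eta$ and $y\le\hat L_d\le(1+\varepsilon)L$. In either case, $y\le(1+\varepsilon)y^*$ and $y^*\le L$.

For non-dominant objects, $G_i=z_i-\phi(z_i)$. Thus $\mu_S=y+\Lambda-Z$ and $P_S=1-(1-y)e^{-\Lambda}$, so

$$U_S=\phi(\Lambda)-Z+y(1-e^{-\Lambda}).$$

Write $\xi=\Lambda-\Lambda^*$. Since $0\le\phi'(z)\le z$ and $\phi''(z)\le1$ for $z\ge0$,

$$U_S-U_{S^*}\le\Lambda^*|\xi|+\xi^2/2+|Z-Z^*|+\varepsilon L\Lambda^*+(1+\varepsilon)L|\xi|.$$

By (ii), $\mathbb E\xi^2=O(\varepsilon^2\hat r_d^2)$ and $\mathbb E|Z-Z^*|=O(\varepsilon\hat r_d^2)$. As $\hat r_d\le2(r+\eta)$, it follows that

$$\mathbb EU_S-U_{S^*}\le O(\varepsilon)(\hat r_d^2+L\hat r_d)\le O(\varepsilon)(\mu r+\eta).\tag{14}$$

*Step 4: Conclusion.* Sum (13) and (14) with weights $\omega_d$. The low weights sum to $O(V)$, and $\eta\sum_{d<D}\omega_d\le h\le V$. Together with (i), (11) and (12), this yields $\mathbb EH(S)\ge V-O(\varepsilon V)$.

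Each of the sequences $(b_d)$, $(\hat r_d)$ and $(\hat L_d)$ is non-increasing, has length at most $D$, and takes values in a known set of size $O(D)$. So there are only $2^{O(D)}$ guesses. For each we apply Lemma 2 in dimension at most $3D$. Irrational entries are replaced by nonnegative rational lower approximations within $\varepsilon/n$. This changes every coordinate sum by at most $\varepsilon$, and so preserves (ii).

Finally, we remove the randomness. For each $t$, the expectation of $\prod_{i\in S}(1-G_i(t))$ can be computed by backward recursion on the graph of the walk, also conditionally on any initial choices. The same holds for the expected cost. Only polynomially many values of $t$ matter. The method of conditional expectations therefore turns every listed random set into a set with at least the same expected payoff. We return the best of these sets and the best singleton. The total time is $2^{O(D/\varepsilon^2)}=(nR/\varepsilon)^{O(1/\varepsilon^3)}$ times a polynomial. ∎

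## 5 Hardness of approximation in the general case

We use three known results.

- A *star forest* is a graph whose components are stars. Maximizing the number of edges of a star forest contained in a given graph is NP-hard to approximate within some constant greater than one (Nguyen et al. (2008)).
- In *$k$-set packing* one seeks the largest number of disjoint sets among given sets of size at most $k$. For each $\varepsilon>0$ and all large $k$, no polynomial-time algorithm has ratio $k/(12+\varepsilon)$ unless NP $\subseteq$ BPP (Lee, Svensson and Thiery (2024)).
- For each $\varepsilon>0$, the largest independent set in an $n$-vertex graph is NP-hard to approximate within $n^{1-\varepsilon}$ (Zuckerman (2007)).

We also use the gap exponential time hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2017), in its bounded-occurrence form. It concerns 3SAT formulas with $m$ clauses in which each variable occurs at most a fixed number of times. It states that, for some $\gamma_0>0$, no algorithm running in time $2^{o(m)}$ distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma_0m$ clauses.

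**Theorem 3** *(a) Unless P = NP, there is no polynomial-time approximation scheme for $k=2$.*

*(b) Unless NP $\subseteq$ BPP, for each $\varepsilon>0$ and all large $k$, no polynomial-time algorithm has ratio $k/(12+\varepsilon)$, even with equal costs.*

*(c) For unrestricted $k$ and each $\varepsilon>0$, achieving ratio $n^{1-\varepsilon}$ is NP-hard, even with equal costs.*

*(d) Under the gap exponential time hypothesis, there is an $\varepsilon>0$ for which the guarantee of Theorem 2 cannot be achieved in time $R^{o(1)}$ times a polynomial in the input size.*

The widely spaced prize values below, and the extra value that equalizes the means, are due to Mehta et al. (2020). They use them to prove that maximizing $g$ over sets of a given size is NP-hard. We choose costs that make the construction preserve approximation ratios, and add a second kind of atom to reach $k=2$.

**Proof.** Consider the following packing problem. There are resources $1,\dots,D$. Object $i$ uses a set $E_i$ of resources *exclusively* and a disjoint set $F_i$ on a *shared* basis, with $1\le|E_i\cup F_i|\le k$. Two objects *conflict* if they use a common resource and at least one uses it exclusively. A *packing* is a set without conflicts.

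Fix $\gamma\in(0,1)$ with $1/\gamma$ an integer. Put $\rho=1$ if all $F_i$ are empty, and $\rho=\gamma/(3nk)$ otherwise. Put $K=1+3k/(\gamma\rho)$. Let $X_i$ take the value $K^{2d}$ with probability $K^{-d}$ for $d\in E_i$, and with probability $\rho K^{-d}$ for $d\in F_i$. These probabilities sum to at most $1/3$. Otherwise $X_i=0$. Set $c_i=\mathbb EX_i-\rho\ge0$. Then $H(S)\le\rho|S|$ for all $S$.

If $i,j\in S$ conflict over $d$, then $\mathbb E\min\{X_i,X_j\}\ge K^{2d}K^{-d}\rho K^{-d}=\rho$. Hence

$$H(S)-H(S\setminus\{i\})\le\mathbb E\max\{X_i-X_j,0\}-c_i=\rho-\mathbb E\min\{X_i,X_j\}\le0.$$

So any set can be reduced to a packing without lowering its payoff.

Now let $S$ be a packing. By (1),

$$H(S)\ge\rho|S|-\sum_{i<j\in S}\mathbb E\min\{X_i,X_j\}.$$

Expand the sum over pairs of positive values, and assign each term to the lower value. Fix $i\in S$ and $d\in E_i\cup F_i$. Terms with the same resource $d$ occur only under shared use, and sum to at most $n\rho^2=\gamma\rho/(3k)$. The total probability that members of $S$ put on $K^{2d'}$ is at most $K^{-d'}$. So the terms with $d'>d$ sum to at most $\sum_{d'>d}K^{d-d'}\le\gamma\rho/(3k)$. There are at most $k|S|$ choices of $(i,d)$, so the whole sum is at most $2\gamma\rho|S|/3$. In particular,

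$$(1-\gamma)\rho|S|\le H(S)\le\rho|S|\quad\text{for every packing }S.\tag{15}$$

Thus a ratio $\beta$ for simultaneous search gives a ratio $\beta/(1-\gamma)$ for the largest packing.

Costs can be made equal with one more prize value. Let $C=\max_i\mathbb EX_i$ and $Y=3nC^2/(\gamma\rho)$. Move probability $(C-\mathbb EX_i)/Y\le1/3$ from the value zero to the value $Y$, and set every cost to $C-\rho$. All means are now $C$, and the argument for conflicts is unchanged. The new terms in the sum above total at most $|S|nC^2/Y=\gamma\rho|S|/3$. So (15) still holds.

For (a), take the vertices of a graph as resources. For each ordered pair $(u,v)$ of adjacent vertices, create an object with $E=\{u\}$ and $F=\{v\}$. In a packing, the tails $u$ are distinct and no tail is a head. So packings are exactly star forests with edges directed from leaves to centers. Take $\gamma$ small.

For (b), use $(k-1)$-set packing with all resources exclusive and $\gamma$ small, and equalize the costs.

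For (c), create one object per vertex of a graph. It uses exclusively the incident edges and one private resource. Packings are independent sets. Take $\gamma=1/2$ and equalize the costs.

For (d), create one object per occurrence of a literal. Create an exclusive resource for each clause, and one for each pair of opposite occurrences of a variable. The size of the largest packing is the largest number of clauses that can be satisfied together. Take $\gamma\le\gamma_0/3$. Here $D=O(m)$, $\rho=1$, and $k$ and $K$ are constants, so $\max_i\mathbb EX_i=2^{O(m)}$. Some optimal set is a packing, and by (15) it has margin at least $1/R$ for a known $R=2^{O(m)}$. The running time excluded in (d), with $\varepsilon=\gamma_0/3$, would therefore distinguish the two kinds of formulas in time $2^{o(m)}$. ∎

### 5.1 Earlier approximation bounds

For $k=1$, Agnetis et al. (2025) give a pseudo-polynomial exact algorithm, and Kapur and Hong (2022) give a fully polynomial scheme for maximizing $g$ under a budget. For general prizes, Chen et al. (2016), Mehta et al. (2020), and Segev and Singla (2020) give approximation schemes for maximizing $g$ over sets of a given size. Their error is a fixed share of $g$, which exceeds the whole net payoff when the margin is small. Segev and Singla also guess additive statistics and separate large from small entries. Their method needs a constant number of statistics, whereas Lemma 2 allows logarithmically many.

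For a general non-decreasing submodular $g$, Sviridenko, Vondrák and Ward (2017) obtain payoff $(1-1/e)g(T)-c(T)$ for every $T$, up to a small additive error. Feige, Immorlica, Mirrokni and Nazerzadeh (2013) introduced guarantees that depend on the margin of the optimal set; their guaranteed share tends to zero with the margin. Barak et al. (2025) compare a simultaneous policy with optimal sequential search, with a ratio that depends on a return-on-investment parameter. In Theorem 2 the margin affects only the running time, and in Theorem 1 it plays no role.

Additivity of costs matters for our results. Dughmi, Kalayci, Livanos and Prasad (2026) show that with a setup cost it is NP-hard to decide whether any set has positive payoff, even for $k=1$.

Finally, the exact theorem of Olszewski and Vohra allows arbitrary decreasing weights on the best, second-best and later objects, when prizes are deterministic. By Section 2.2, our results cover geometric weights with random prizes. We do not know whether Theorem 2 holds for all decreasing weights.
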